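# The Saturation Order of Well-Conditioned Multiscale Gaussian Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiscale extension (MSE) scheme of Bermanis, Averbuch and Coifman adds up Gaussians from a sequence of scales, each with its own well-conditioned grid. We study how much accuracy this design allows. Suppose that the width shrinks by a factor $b>1$ per scale, and that the Gaussians of each scale have $L^2$ condition number at most $\kappa$. Then, on $\mathbb R^d$ or on the torus, no choice of grids and coefficients approximates a nonzero band-limited function to an order higher than
$$4\,\frac{b+1}{b-1}\,\log_b(3\kappa)$$
in the finest width. On the circle, the leading constant is sharp as $\kappa\to\infty$. It is attained for every smooth function by grids adapted to that function. A local version of the lower bound, for a suitable cosine, applies to the MSE scheme on finite datasets under a stability assumption on the selected columns.

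**Keywords:** multiscale extension, Gaussian kernel, saturation, condition number, lower bounds.

## 1 Introduction

Extending a function by Gaussians of a single width involves a compromise. Wide Gaussians approximate smooth functions very accurately, but they are nearly linearly dependent. Narrow Gaussians are well conditioned, but they approximate poorly between the data points.

The MSE scheme [2] is designed to avoid this compromise. Let
$$g_\epsilon(x)\triangleq e^{-|x|^2/\epsilon},\qquad \epsilon_s\triangleq Tb^{-2s},\quad s=0,1,\dots,\tag{1.1}$$
where $T>0$ and $b>1$. Algorithm 4 of [2] uses $b=\sqrt2$. At scale $s$, it forms the Gaussian kernel matrix $G^{(s)}$ of the dataset $D$. It then selects a well-conditioned matrix $B^{(s)}$ of columns of $G^{(s)}$, indexed by a grid $D_s\subset D$, and projects the current residual orthogonally on these columns. After scale $S$, the output is
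$$F=\sum_{s=0}^S v_s,\qquad v_s=\mathcal B_sc_s\triangleq\sum_{x\in D_s}c_{s,x}\,g_{\epsilon_s}(\cdot-x).\tag{1.2}$$

No convergence rate is proved in [2]. The first of its closing questions asks how the smoothness of $F$ relates to that of the given function $f$. Since the Gaussian is entire, one may hope that good grids and coefficients combine stability with convergence faster than every power of the width. Such convergence does occur when the sums over grids are replaced by convolutions [6]. We show that uniformly well-conditioned grids rule it out.

Let $M$ be $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. On the torus, $g_\epsilon$ is periodized. We call a finite grid $D_s\subset M$ *$\kappa$-conditioned* if $\mathcal B_s:\ell^2(D_s)\to L^2(M)$ has condition number at most $\kappa$. Section 3.4 relates this number to the matrix $B^{(s)}$. Let $\mathcal F_S(\kappa)$ be the set of all sums in Eq. 1.2 with $\kappa$-conditioned grids and arbitrary coefficients. Define
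$$E_S(f,\kappa)\triangleq\inf_{F\in\mathcal F_S(\kappa)}\|f-F\|_{L^2(M)},\qquad \Gamma\triangleq4\,\frac{b+1}{b-1},\qquad\Lambda\triangleq(3\kappa)^\Gamma.\tag{1.3}$$
The grids may depend on $f$ and on $S$, and all scales may be fitted jointly. Nothing is assumed about the conditioning of different scales taken together.

We prove the following.

(a) If $f\ne0$ is band-limited, then $E_S(f,\kappa)\ge C^{-1}\Lambda^{-S}$ for all $S$, in every dimension. Moreover, any sequence of such sums that converges to $f$ is unbounded in the Sobolev space $H^r$ for $r>\log_b\Lambda$.

(b) The same error bound holds on a ball for suitable cosines $f$, if the terms $v_s$ are uniformly bounded in $L^2$. This yields a lower bound for the MSE scheme that is uniform over finite datasets, provided that the selected columns satisfy Eq. 3.9.

(c) On the circle, for every $\gamma<\Gamma$ and all large $\kappa$, every smooth $f$ satisfies $E_S(f,\kappa)=O(\kappa^{-\gamma S})$. The grids are placed freely, and their sizes are within the budget used in [2] with $\delta=1/\kappa$. For $\gamma<\Gamma/4$, fixed grids and a linear scheme suffice.

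For the scales used in [2], the best error reduction per scale for a trigonometric polynomial on the circle is therefore $\kappa^{-(12+8\sqrt2)+o(1)}$.

Section 2 reviews earlier work. Section 3 proves (a) and (b), and Section 4 gives the construction for (c).

## 2 Related works

Schaback's uncertainty relation [12] shows that, for a single kernel, the interpolation error and the condition number cannot both be small. Inverse and saturation theorems for a fixed kernel appear in [13, 16]. When the ratio of width to grid spacing is fixed, the error of single-scale Gaussian approximation stalls at a positive level. This phenomenon is studied in [11]. Nonlinear approximation by Gaussians of variable widths is treated in [4], without a prescribed condition number.

Multiscale residual correction goes back to [3]. Its convergence for kernels of finite smoothness is proved in [15]. The recent work [1] treats greedy versions for such kernels. It also proves a lower bound on single-scale condition numbers, which the multiscale scaling keeps from growing. For Gaussians, [7] gives upper error estimates for multilevel quasi-interpolation on equispaced grids, and [6, 8] prove superalgebraic convergence of multilevel convolution. We know of no earlier lower bound that covers all well-conditioned multiscale Gaussian sums.

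Our proofs use several classical ideas. Lemma 3.1 is an inequality of Ingham's type [9], with conditioning in place of separation. Proposition 3.2 isolates a maximal term of a lacunary sum, as in proofs of the high-indices theorem [5]. Section 4 combines periodic nonuniform bandpass sampling [10] with the principle behind Gauss quadrature, that free nodes double the number of conditions one can satisfy. As in [7], aliasing is measured in the Wiener norm.

## 3 A lower bound for well-conditioned sums

In this section, we show that the scales in Eq. 1.2 cannot all cancel one another if their sizes decay too quickly.

We write $\|\cdot\|$ for $L^2$, $\ell^2$ and operator norms, and put $\tau_s\triangleq\epsilon_s/4$. The Fourier transform is normalized so that $\|u\|^2=\int|\hat u(k)|^2dk$, where $dk$ is counting measure on $\mathbb Z^d$ if $M=\mathbb T^d$. Up to a factor that depends only on $s$,
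$$\hat v_s(k)=e^{-\tau_s|k|^2}\sum_{x\in D_s}c_{s,x}e^{-\mathrm ik\cdot x}.$$
The *amplitude* of scale $s$ is $a_s\triangleq\|\mathcal B_s\|\,\|c_s\|$. On a $\kappa$-conditioned grid, $\|v_s\|\le a_s\le\kappa\|v_s\|$. This also holds for complex coefficients, since the Gram matrix is real.

### 3.1 A single scale

Let $k_1$ be the first coordinate of $k$. Define a measure on $\mathbb R$ by
$$\sigma_s(I)\triangleq\int_{k_1\in I}e^{2\tau_sk_1^2}|\hat v_s(k)|^2\,dk.$$

**Lemma 3.1.** *Let $D_s$ be $\kappa$-conditioned. For every integer $m$,*
$$\kappa^{-2}a_s^2\le\int e^{-2\tau_s(t-m)^2}d\sigma_s(t)\le a_s^2.\tag{3.1}$$
*If $n$ is a positive integer with $e^{\tau_sn^2}\ge3\kappa$, then*
$$\int_{|t-m|\le n}e^{-2\tau_s(t-m)^2}d\sigma_s(t)\ge\tfrac79\,\kappa^{-2}a_s^2.\tag{3.2}$$

*Proof.* Let $c'_x=c_{s,x}e^{-\mathrm imx_1}$. Shifting $k_1$ by $m$ shows that the integral in Eq. 3.1 equals $\|\mathcal B_sc'\|^2$. Since $\|c'\|=\|c_s\|$, Eq. 3.1 follows.

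For $t>m+n$ we have $(t-m)^2\ge n^2+(t-m-n)^2$. By Eq. 3.1 at $m+n$, this range contributes at most $e^{-2\tau_sn^2}a_s^2\le a_s^2/(9\kappa^2)$. The same holds for $t<m-n$. ∎

### 3.2 Many scales

We assign a frequency window $[\alpha_s,\beta_s]$ to each scale. Let $W\triangleq\sqrt{\ln(3\kappa)/\tau_0}$ and $W_s\triangleq\lceil Wb^s\rceil$, so that $e^{\tau_sW_s^2}\ge3\kappa$. Fix an integer $\alpha_0\ge2(W+1)/(b-1)$, and set
$$m_s\triangleq\alpha_s+W_s,\qquad\beta_s\triangleq\alpha_s+2W_s,\qquad\alpha_{s+1}\triangleq\beta_s+2\lceil b^{s/2}\rceil.$$
The gaps between the windows are needed only in Section 3.3.

Summing the window lengths gives $\alpha_s\ge2(Wb^s+1)/(b-1)\ge2W_s/(b-1)$. Hence $\beta_s^2-\alpha_s^2=4m_sW_s\ge\Gamma W_s^2$. Since $(1-b^{-2})\Gamma\ge4$, we obtain
$$\beta_s\le b\alpha_s,\qquad(\tau_s-\tau_{s+1})(\beta_s^2-\alpha_s^2)\ge\ln81.\tag{3.3}$$
Also, $\beta_s=2Wb^{s+1}/(b-1)+O(b^{s/2})$. Thus $\tau_s\beta_s^2$ is bounded, and
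$$(\tau_s-\tau_{s+1})\beta_s^2=\ln\Lambda+O(b^{-s/2}).\tag{3.4}$$
Let $\Pi_s$ be the orthogonal projection on the frequencies with $k_1\in[\alpha_s,\beta_s]$.

**Proposition 3.2.** *There is a constant $C=C(b,T,\kappa,\alpha_0)$ such that every sum in Eq. 1.2 with $\kappa$-conditioned grids satisfies*
$$\max_{s\le S}\Lambda^sa_s\le C\max_{s\le S}\Lambda^s\|\Pi_sF\|.$$

*Proof.* Let $w_s\triangleq\exp\sum_{i<s}(\tau_i-\tau_{i+1})\beta_i^2$. By Eq. 3.4, $w_s/\Lambda^s$ is bounded above and below by positive constants. Fix an $s\le S$ that maximizes $w_sa_s$, and define
$$\psi(t)\triangleq\tau_s\big(t^2-(t-m_s)^2\big),\qquad\|u\|_*^2\triangleq\int_{k_1\in[\alpha_s,\beta_s]}e^{2\psi(k_1)}|\hat u(k)|^2dk.$$
The function $\psi$ is affine and increasing. By Eq. 3.2,
$$\|v_s\|_*\ge\frac{\sqrt7}{3}\,\frac{a_s}{\kappa}.\tag{3.5}$$

Now let $j\ne s$. Then
$$\|v_j\|_*^2=\int_{[\alpha_s,\beta_s]}e^{2(\psi(t)-\tau_jt^2)}d\sigma_j(t).$$
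The parabola $\psi(t)-\tau_jt^2$ has its vertex at $b^{2(j-s)}m_s$. By Eq. 3.3, the vertex is to the left of the window if $j<s$, and to its right if $j>s$. Put $t_j=\alpha_s$ in the first case and $t_j=\beta_s$ in the second. On the window,
$$\psi(t)-\tau_jt^2\le(\tau_s-\tau_j)t_j^2-\tau_sW_s^2-\tau_j(t-t_j)^2.$$
Apply Eq. 3.1 at scale $j$ with $m=t_j$, and use $a_j\le a_sw_s/w_j$. This gives
$$\|v_j\|_*\le\frac{a_j}{3\kappa}\,e^{(\tau_s-\tau_j)t_j^2}\le\frac{a_s}{3\kappa}\,e^{-\Delta_j},$$
where
$$\Delta_j=\begin{cases}\sum_{i=j}^{s-1}(\tau_i-\tau_{i+1})(\alpha_s^2-\beta_i^2),&j<s,\\[1mm]\sum_{i=s}^{j-1}(\tau_i-\tau_{i+1})(\beta_i^2-\beta_s^2),&j>s.\end{cases}$$
All terms are nonnegative. In the first sum, $\alpha_s^2-\beta_i^2\ge\beta_{i+1}^2-\alpha_{i+1}^2$ for $i\le s-2$. In the second, $\beta_i^2-\beta_s^2\ge\beta_i^2-\alpha_i^2$ for $i\ge s+1$. Since $\tau_i-\tau_{i+1}$ decreases, Eq. 3.3 gives $\Delta_j\ge(|j-s|-1)\ln81$.

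Summing over $j\neq s$ and using Eq. 3.5, we get
$$\|F\|_*\ge\Big(\frac{\sqrt7}3-\frac23\cdot\frac{81}{80}\Big)\frac{a_s}\kappa\ge\frac{a_s}{5\kappa}.$$
On the other hand, $\|F\|_*\le e^{\tau_s\beta_s^2}\|\Pi_sF\|\le C\|\Pi_sF\|$. Hence $\max_jw_ja_j=w_sa_s\le Cw_s\|\Pi_sF\|$. ∎

The main lower bound follows by placing all the windows above the spectrum of $f$.

**Proposition 3.3.** *Let $f\in L^2(M)$, and suppose that $\hat f(k)=0$ for $|k|>N$. There is a constant $C=C(b,T,\kappa,N)$ such that*
$$E_S(f,\kappa)\ge C^{-1}\Lambda^{-S}\|f\|\qquad\text{for all }S\ge0.$$

*Proof.* Take $\alpha_0>N$, so that $\Pi_sF=\Pi_s(F-f)$. Proposition 3.2 gives $a_s\le C\Lambda^{S-s}\|f-F\|$. Therefore
$$\|f\|\le\|f-F\|+\sum_sa_s\le C\Lambda^S\|f-F\|.\qquad∎$$

The finest width is proportional to $b^{-S}$, so the order of approximation is at most $r_*\triangleq\log_b\Lambda$. The same number limits the smoothness of the extension, however many scales are used.

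**Corollary 3.4.** *Let $f\ne0$ be as in Proposition 3.3, and let $r>r_*$. There is a constant $C$ such that, for all $S$ and all $F\in\mathcal F_S(\kappa)$,*
$$1+\|F\|_{H^r}\ge C^{-1}\|f-F\|^{-(r-r_*)/r_*}.$$

*Proof.* Choose $\kappa'>\kappa$ with $(3\kappa')^\Gamma=b^r$, and apply Proposition 3.2 with $\kappa'$. Since $\alpha_s\ge C^{-1}b^s$, it gives $a_s\le Cb^{-rs}\|F\|_{H^r}$. Set $v_s=0$ for $s>S$. Proposition 3.3, applied to $\sum_{s\le n}v_s$, gives
$$\|f-F\|\ge C^{-1}b^{-r_*n}-Cb^{-rn}\|F\|_{H^r}\qquad(n\ge0).$$
Take the least $n$ for which the second term is at most half the first. Then $b^{(r-r_*)n}\le C(1+\|F\|_{H^r})$, and the claim follows. ∎

### 3.3 From the whole space to a ball

In this subsection and the next, $M=\mathbb R^d$. We use two elementary bounds, in which $\partial^n$ is any derivative of order $n$:
$$|z|^i|\partial^ng_{\epsilon}(z)|\le C_{i,n}\,\epsilon^{(i-n)/2}g_{2\epsilon}(z),\qquad\Big\|\sum_{x\in D_s}|c_x|\,g_{2\epsilon_s}(\cdot-x)\Big\|\le2^{d/2}\|\mathcal B_s\|\|c\|.\tag{3.6}$$
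The second holds because $2^{-d/2}g_{2\epsilon}$ is the convolution of $g_\epsilon$ with a probability density.

**Proposition 3.5.** *Let $\Omega\subset\mathbb R^d$ be an open ball, $\kappa\ge1$ and $A>0$. There are $\theta>0$ and arbitrarily large integers $N$ such that $f(x)=\cos(Nx_1)$ satisfies*
$$\|f-F\|_{L^2(\Omega)}\ge\theta\Lambda^{-S}$$
*for every $S$ and every sum in Eq. 1.2 with $\kappa$-conditioned grids and $\max_s\|v_s\|\le A$.*

*Proof.* Fix an integer $p$ with $b^p>\Lambda$. Let $\chi=\chi_0^p$, where $\chi_0\in C_c^\infty(\Omega)$ is nonzero and $0\le\chi_0\le1$. The constants below do not depend on $N$, $S$ or $F$.

We first move the cutoff to the coefficients. Let
$$\tilde v_s\triangleq\mathcal B_s(\chi c_s),\qquad\tilde a_s\triangleq\|\mathcal B_s\|\|\chi c_s\|,\qquad R_s\triangleq\chi v_s-\tilde v_s,\qquad Y\triangleq\max_s\Lambda^s\tilde a_s.$$
Since $\chi_0$ is Lipschitz, for $1\le n\le p$ we have
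$$|\chi(y)-\chi(x)|\le C\sum_{i=1}^p\chi_0(x)^{p-i}|y-x|^i,$$
$$|\partial_1^n\chi(y)|\le C\chi_0(y)^{p-n}\le C\sum_{i=n}^p\chi_0(x)^{p-i}|y-x|^{i-n}.$$
By Leibniz's rule and Eq. 3.6, for $0\le j\le p$,
$$\big|\partial_{y_1}^j\big[(\chi(y)-\chi(x))g_{\epsilon_s}(y-x)\big]\big|\le Cb^{js}g_{2\epsilon_s}(y-x)\sum_{i=1}^p\chi_0(x)^{p-i}b^{-is}.$$
By Young's inequality, the last sum is at most $\eta\chi(x)+C_\eta b^{-ps}$ for any $\eta>0$. Multiply by $|c_{s,x}|$, sum over $x$, and use Eq. 3.6 together with $a_s\le\kappa A$. We get
$$\|\partial_1^jR_s\|\le Cb^{js}\Lambda^{-s}(\eta Y+C_\eta),\qquad0\le j\le p.\tag{3.7}$$
Since $\|\Pi_nu\|\le\min\{\|u\|,\alpha_n^{-p}\|\partial_1^pu\|\}$ and $1<\Lambda<b^p$, it follows that
$$\Lambda^n\sum_s\|\Pi_nR_s\|\le C(\eta Y+C_\eta)\sum_s\Lambda^{n-s}\min\{1,b^{p(s-n)}\}\le C(\eta Y+C_\eta).\tag{3.8}$$

Let $N$ be the midpoint of any gap between consecutive windows. Both $N$ and $-N$ are at distance at least $C^{-1}b^{n/2}$ from the $n$-th window, for every $n$. Since $\hat\chi$ decreases rapidly, $\Lambda^n\|\Pi_n(\chi f)\|\le C$.

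Put $\theta\triangleq(4\|\chi\|)^{-1}\int\chi$, and suppose that $\|f-F\|_{L^2(\Omega)}<\theta\Lambda^{-S}$. Apply Proposition 3.2 to
$$\sum_s\tilde v_s=\chi f+\chi(F-f)-\sum_sR_s.$$
By Eq. 3.8, $Y\le C(1+\eta Y+C_\eta)$. A small fixed $\eta$ gives $Y\le C$.

Eqs. 3.6 and 3.7 now yield $\|\partial_1^j(\chi v_s)\|\le Cb^{js}\Lambda^{-s}$ for $j=0,1$. Integrating by parts, we obtain
$$\Big|\int\chi Ff\Big|\le C\sum_{s\ge0}\Lambda^{-s}\min\{1,b^s/N\},$$
and the right side tends to $0$ as $N\to\infty$. But also $|\int\chi Ff|\ge\int\chi f^2-\theta\|\chi\|$, which tends to $\frac14\int\chi$. This is a contradiction for every sufficiently large midpoint $N$. ∎

### 3.4 Finite datasets

We now return to the matrices of the MSE scheme. For some $K\ge1$, we assume that
$$\sigma_{\min}(B^{(s)})\ge K^{-1}\times\big(\text{the largest column norm of }G^{(s)}\big).\tag{3.9}$$
This holds if $B^{(s)}$ has condition number at most $K$ and contains a longest column of $G^{(s)}$. Pivoted QR applied to $G^{(s)}$ selects such a column first.

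**Proposition 3.6.** *Let $\Omega\subset\mathbb R^d$ be a ball, $K\ge1$ and $\eta>0$. There are $C_0=C_0(d,\eta)$, $\theta>0$ and a function $f(x)=\cos(Nx_1)$ with the following property. For every finite $D\subset\Omega$ and every $S$, if Eq. 3.9 holds at scales $0,\dots,S$, then the MSE output $F$ for the data $f|_D$ satisfies*
$$\|f-F\|_{L^2(\Omega)}\ge\theta\,(C_0K^{1+\eta})^{-\Gamma S}.$$

*Proof.* We verify the hypotheses of Proposition 3.5. Fix $s$ and rescale so that $\epsilon_s=1$. Tile $\mathbb R^d$ by unit cubes, and let $m$ be the largest number of data points in one cube. Some column of $G^{(s)}$ has squared norm at least $e^{-2d}m$. For $v=\mathcal B_sc$, Eq. 3.9 and the Sobolev inequality on each cube give
$$e^{-2d}mK^{-2}\|c\|^2\le\sum_{x\in D}|v(x)|^2\le Cm\|v\|_{H^d}^2.\tag{3.10}$$

Suppose that a cube contains $n^d+1$ points of $D_s$. Some unit vector $c$ supported on them annihilates all polynomials of degree less than $n$. By Taylor's formula,
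$$\Big|\sum_xc_xe^{-\mathrm ik\cdot x}\Big|\le\sqrt{n^d+1}\,\frac{(\sqrt d\,|k|)^n}{n!},$$
so $\|v\|_{H^d}\le C^n/\sqrt{n!}$. Eq. 3.10 forces $n\le C\ln(2K)$. Bounding the row sums of the Gram matrix, we conclude that $\|\mathcal B_s\|^2\le C\ln^d(2K)$.

Let $\kappa_s$ be the condition number of $\mathcal B_s$, and let $c$ be a unit vector with $\|v\|=\|\mathcal B_s\|/\kappa_s$. For any integer $j\ge2$, Eq. 3.6 gives $\|v\|_{H^{dj}}\le C_j\|\mathcal B_s\|$. By Eq. 3.10 and Hölder's inequality,
$$K^{-1}\le C\|v\|^{1-1/j}\|v\|_{H^{dj}}^{1/j}\le C_j\|\mathcal B_s\|\,\kappa_s^{-(1-1/j)}.$$
Taking $j$ large gives $3\kappa_s\le C_0K^{1+\eta}$.

Finally, $v_s|_D$ is an orthogonal projection of a residual whose squared norm is at most $\|f|_D\|^2\le|D|$. By Eq. 3.10, $\|c_s\|^2\le CK^2|D|/m$. Return to the original scale. The ratio $|D|/m$ is at most the number of cubes that meet $\Omega$, which is $O(\epsilon_s^{-d/2})$, while $\|\mathcal B_s\|^2\le C\epsilon_s^{d/2}\ln^d(2K)$. Hence $\|v_s\|\le A$, with $A$ independent of $s$, $D$ and $N$. ∎

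## 4 Grids that attain the bound

In this section, we show that $\Gamma$ cannot be replaced by a smaller constant. We work on the circle and write $u(x)=\sum_k\hat u(k)e^{\mathrm ikx}$.

**Proposition 4.1.** *Let $0<\gamma<\Gamma$ and $\kappa\ge\kappa_0(b,T,\gamma)$. Every real $f\in C^\infty(\mathbb T)$ has an expansion $f=\sum_{s\ge0}v_s$, with real coefficients and $\kappa$-conditioned grids, such that*
$$|D_s|\le4\sqrt{\epsilon_s^{-1}\ln\kappa},\qquad\sum_k(1+|k|)^r|\hat v_s(k)|=O(b^{rs}\kappa^{-\gamma s})\quad\text{for each }r\ge0.$$
*If $\gamma<\Gamma/4$, the grids can be chosen independently of $f$, and each $v_s$ linearly in $f$.*

In Section 3, the window of scale $s$ has length $2W_s$, which is about the size of $D_s$ above. To match the lower bound, each scale must therefore prescribe about $|D_s|$ complex Fourier coefficients, although it has only $|D_s|$ real weights. The missing parameters come from moving the nodes. Moving a node has a first-order effect only if its weight is nonzero. So we perturb a nonzero measure whose Fourier coefficients vanish on the relevant band.

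### 4.1 Phase 1: One scale and one band

For $\mu=\sum_xc_x\delta_x$, let $\hat\mu(k)\triangleq\sum_xc_xe^{-\mathrm ikx}$. The function with Fourier coefficients $e^{-\tau k^2}\hat\mu(k)$ is a combination of the Gaussians $g_{4\tau}(\cdot-x)$. A sequence $h$ on $\mathbb Z$ is *Hermitian* if $h(-k)=\overline{h(k)}$. We write $|h|_1\triangleq\sum_k|h(k)|$.

**Lemma 4.2.** *Let $q\ge2$ be even and let $u\ge0$ be an integer. There are $\rho_0>0$ and $C\ge1$, depending only on $q$ and $u$, with the following property. Let $\nu\ge1$ be an integer, and let $J\subset\mathbb Z$ be one of the sets*
$$\text{(A) }\{u\nu<|k|<(u+q)\nu\},\qquad\text{(B) }\{u\nu<|k|<(u+q/2)\nu\},\qquad\text{(C) }\{|k|<q\nu/2\}.$$
*To each Hermitian $h$ supported in $J$ with $|h|_1\le\rho_0$, one can assign a grid of $q\nu$ points and a real measure $\mu_h$ on it, both continuous in $h$, such that*
$$\sum_{k\in J}|\hat\mu_h(k)-h(k)|\le C|h|_1^2,\qquad\sum_{k\in\mathbb Z}e^{-2|k|/\nu}|\hat\mu_h(k)|\le C.\tag{4.1}$$
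*If $\tau\nu^2\ge1$, the Gaussians $g_{4\tau}$ centered on this grid have condition number at most $Ce^{\tau q^2\nu^2/4}$. In cases (B) and (C), the grid is fixed and $\mu_h$ is linear in $h$.*

*Proof.* In case (C), take $u=0$. Let $p=2u+q$, $y_j=2\pi j/p$ and $z_j=e^{-\mathrm iy_j}$ for $0\le j<q$. For a function $a$ on $\mathbb Z_\nu$, put
$$\hat a(k)\triangleq\frac1\nu\sum_{m\in\mathbb Z_\nu}a(m)e^{-2\pi\mathrm ikm/\nu},\qquad\|a\|_{\mathcal A}\triangleq\sum_{k=0}^{\nu-1}|\hat a(k)|.$$
This norm is submultiplicative and dominates the supremum norm. Given real numbers $\omega_j$ and real functions $a_j,t_j$ on $\mathbb Z_\nu$, consider
$$\mu=\frac1\nu\sum_{j}\sum_{m\in\mathbb Z_\nu}\big(\omega_j+a_j(m)\big)\,\delta_{(y_j+2\pi m+t_j(m))/\nu}.$$
With $\xi=k/\nu$,
$$\hat\mu(k)=\sum_je^{-\mathrm i\xi y_j}\sum_{l\ge0}\frac{(-\mathrm i\xi)^l}{l!}\big[(\omega_j+a_j)t_j^l\big]^{\wedge}(k).\tag{4.2}$$
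We call $\{k:n\nu\le k<(n+1)\nu\}$ the $n$-th block. On it, $|n|-1\le|\xi|\le|n|+1$.

*Case (A).* Consider the $q-1$ equations
$$\sum_j\omega_jz_j^n=0,\qquad u<n<u+q.$$
Any $q-1$ columns form a nonsingular scaled Vandermonde matrix. Thus the solution space is a line, and a nonzero solution has no zero entry. Conjugation permutes the equations by $n\mapsto p-n$, so we may fix a real nonzero solution. For $a=t=0$, Eq. 4.2 then vanishes on $J$.

The part of Eq. 4.2 that is linear in $(a,t)$ is
$$L(k)=\sum_je^{-\mathrm i\xi y_j}\big(\hat a_j(k)-\mathrm i\xi\omega_j\hat t_j(k)\big).$$
Fix a residue $0\le r<\nu$. If $k\in J$ is congruent to $r$ modulo $\nu$, then $\xi$ equals $\xi_n\triangleq n+r/\nu$ or $\xi_n-p$, for some $u\le n<u+q$. Both choices give the same matrix $V=(e^{-\mathrm i\xi_ny_j})_{n,j}$. It is a fixed nonsingular Vandermonde matrix times a diagonal unitary matrix, so $\|V^{-1}\|\le C$.

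Let $\Xi=\operatorname{diag}(\xi_n)$, $\mathbf a=(\hat a_j(r))_j$ and $\mathbf t=(\omega_j\hat t_j(r))_j$. The equations $L=h$ at these $2q$ frequencies read
$$V\mathbf a-\mathrm i\Xi V\mathbf t=h^+,\qquad V\mathbf a-\mathrm i(\Xi-p)V\mathbf t=h^-,$$
where $h^\pm$ list the corresponding values of $h$. Subtracting determines $\mathbf t$, and then $\mathbf a$. Solving for every $r$ gives $(a,t)$, linear in $h$, with $L=h$ on $J$ and
$$\sum_j\big(\|a_j\|_{\mathcal A}+\|t_j\|_{\mathcal A}\big)\le C|h|_1.\tag{4.3}$$
Conjugating $(a,t)$ replaces $L(k)$ by $\overline{L(-k)}$. Hence the real parts also solve $L=h$ on $J$, and we use them to define $\mu_h$.

The remaining terms in Eq. 4.2 have degree at least two in $(a,t)$, and $J$ is covered by $2q$ blocks on which $|\xi|\le u+q$. Submultiplicativity and Eq. 4.3 give the first bound in Eq. 4.1. For small $\rho_0$ we have $\|t_j\|_{\mathcal A}\le1$. The sum of $|\hat\mu_h|$ over the $n$-th block is then at most $Ce^{|n|+1}$, which gives the second bound.

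*Cases (B) and (C).* Take $\omega=0$ and $t=0$. The relevant values of $\xi$ are $n+r/\nu$, where $u\le n<u+q/2$ or $-u-q/2\le n<-u$. These $q$ integers are distinct modulo $p$. Thus $(z_j^n)=((e^{-2\pi\mathrm in/p})^j)$ is a nonsingular Vandermonde matrix. Solving for $a$ and taking real parts gives $\hat\mu_h=h$ on $J$, together with Eq. 4.3. The second bound in Eq. 4.1 follows as before.

*Conditioning.* Let $U_t$ map a coefficient vector $c=(c_j(m))$ on the grid to the sequence
$$(U_tc)(k)\triangleq\nu^{-1/2}\sum_xc_xe^{-\mathrm ikx}=\nu^{1/2}\sum_je^{-\mathrm i\xi y_j}\sum_{l\ge0}\frac{(-\mathrm i\xi)^l}{l!}\,[c_jt_j^l]^\wedge(k).$$
By Parseval's identity, $U_t$ restricted to the $n$-th block has norm at most $\sqrt q\,e^{(|n|+1)\|t\|_\infty}$. Its distance from $U_0$ there is at most $\sqrt q\,(e^{(|n|+1)\|t\|_\infty}-1)$.

On $-q\nu/2\le k<q\nu/2$, the map $U_0$ is bounded below by the smallest singular value of $(z_j^n)_{-q/2\le n<q/2}$, which is positive. For small $\rho_0$, half of this lower bound holds for $U_t$. In particular, the nodes are distinct. When $\tau\nu^2\ge1$, we obtain
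$$C^{-1}e^{-\tau q^2\nu^2/2}\|c\|^2\le\sum_ke^{-2\tau k^2}|(U_tc)(k)|^2\le C\|c\|^2,$$
which is the required bound. ∎

### 4.2 Phase 2: Joining the scales

*Proof of Proposition 4.1.* For the first assertion, we use case (A) of Lemma 4.2 and put $Q=q$. For the second, we use case (B) and put $Q=q/2$. Fix an even $q\ge4b+6$ such that
$$\gamma'\triangleq\Gamma(Q-3)^2/q^2>\gamma.$$

*Step 1: The bands.* Let $\lambda$ be large and $\nu_s\triangleq\lfloor\sqrt{\lambda/\tau_s}\rfloor$. Then $1\le\lambda/4\le\tau_s\nu_s^2\le\lambda$ and $\nu_s\le\nu_{s+1}\le2b\nu_s$. Define
$$n_0\triangleq(q/2-1)\nu_0,\qquad n_s\triangleq n_{s-1}+(Q-3)\nu_s.$$
The choice of $q$ gives $n_0\ge\nu_1$ and
$$n_s-n_{s-1}\ge\nu_{s+1}.\tag{4.4}$$
Partition $\mathbb Z$ into $I_0=\{|k|\le n_0\}$ and $I_s=\{n_{s-1}<|k|\le n_s\}$.

At scale $0$, apply case (C) with $\nu=\nu_0$. At scale $s\ge1$, apply case (A) or (B) with $\nu=\nu_s$ and $u=\lfloor n_{s-1}/\nu_s\rfloor-1$. Since $0\le u\le2q/(b-1)$, the lemma holds with constants $\rho_0$ and $C_1$ that are independent of $s$ and $\lambda$. The resulting sets $J_s$ contain $I_s$, and
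$$k\notin J_s\quad\Longrightarrow\quad|k|\ge n_s+\nu_s\ \text{ or }\ |k|\le n_{s-1}-\nu_s.\tag{4.5}$$
The second alternative occurs only for $s\ge1$.

We take $\lambda\triangleq4q^{-2}\ln(\kappa/C_1)$, which is large when $\kappa$ is large. All grids supplied by the lemma are then $\kappa$-conditioned, and $q\nu_s\le4\sqrt{\epsilon_s^{-1}\ln\kappa}$.

*Step 2: The envelopes.* Define
$$w_s\triangleq\exp\sum_{i<s}(\tau_i-\tau_{i+1})n_i^2,\qquad\phi_s(k)\triangleq w_s^{-1}e^{-\tau_sk^2},\qquad\phi\triangleq\max_s\phi_s.$$
As $s\to\infty$, we have $n_s=(Q-3)\sqrt{\lambda/\tau_0}\,b^{s+1}/(b-1)+O(s)$. Hence, with constants independent of $s$,
$$w_s\asymp e^{s\Gamma(Q-3)^2\lambda/4}=(\kappa/C_1)^{\gamma's}.\tag{4.6}$$
Moreover,
$$\frac{\phi_{s+1}(k)}{\phi_s(k)}=\exp\big((\tau_s-\tau_{s+1})(k^2-n_s^2)\big),\tag{4.7}$$
so $\phi=\phi_s$ on $I_s$.

Put $\lambda'\triangleq(1-b^{-2})\lambda/4$, and assume that $\lambda'\ge2$. Let
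$$\theta_s(k)\triangleq e^{-\lambda'\max\{1,|k|/\nu_s\}}\le\min\big\{\tfrac12,\ e^{2-\lambda'}e^{-2|k|/\nu_s}\big\}.$$
By Eq. 4.7, we have $\phi_s/\phi_{s+1}\le\theta_s$ when $|k|\ge n_s+\nu_s$, and $\phi_s/\phi_{s-1}\le\theta_s$ when $|k|\le n_{s-1}-\nu_s$. Indeed, in each case the difference of squares has absolute value at least $\nu_s\max\{\nu_s,|k|\}$.

For $k\in I_m$, write $\phi_s(k)/\phi_m(k)$ as a product of $|s-m|$ ratios of consecutive envelopes. Each ratio is at most $1$. By Eq. 4.4, each is at most $1/2$, except possibly the one that involves $\phi_m$. If $k\notin J_s$, then by Eq. 4.5 the ratio that involves $\phi_s$ is at most $\theta_s(k)$. Thus, for $k\in I_m$,
$$\frac{\phi_s(k)}{\phi(k)}\le2^{2-|s-m|}\times\begin{cases}1,&k\in J_s,\\ \theta_s(k),&k\notin J_s.\end{cases}\tag{4.8}$$

*Step 3: A fixed point.* For a Hermitian sequence $h$, let $h_s$ be its restriction to $I_s$, extended by zero, and let $[h]\triangleq\sup_s|h_s|_1$. For $[h]\le\rho\le\rho_0$, let $\mu_s$ be the measure assigned to $h_s$ at scale $s$. Define
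$$\mathcal R(h)\triangleq\frac1\phi\sum_{s\ge0}\phi_s\,(\hat\mu_s-h_s).$$
By Eqs. 4.1 and 4.8, the $s$-th summand has $\ell^1$ norm at most $C2^{-|s-m|}(\rho^2+e^{-\lambda'})$ on $I_m$. Therefore
$$[\mathcal R(h)]\le C_2(\rho^2+e^{-\lambda'}),$$
where $C_2$ depends only on $q$ and $b$. Fix $\rho\le\rho_0$ with $C_2\rho\le1/4$. Then take $\kappa$ so large that $C_2e^{-\lambda'}\le\rho/4$ and $(\kappa/C_1)^{\gamma'}\ge\kappa^\gamma$. With these choices, $[\mathcal R(h)]\le\rho/2$.

By Eq. 4.6 and the boundedness of $\tau_sn_s^2$, the function $1/\phi(k)$ grows at most polynomially in $|k|$. Since $f$ is smooth, $[\hat f/\phi]$ is finite. Multiplying $f$ by a constant, we may assume that $[\hat f/\phi]\le\rho/2$. Then
$$h\longmapsto\hat f/\phi-\mathcal R(h)$$
maps the set of Hermitian sequences with $[h]\le\rho$ into itself.

This set is convex and compact in the product topology. The map is continuous, because each coordinate is a uniformly convergent series of continuous functions. By Tychonoff's theorem [14], a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At a fixed point,
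$$\sum_s\phi_s\hat\mu_s=\phi\,\big(h+\mathcal R(h)\big)=\hat f.$$

Define $v_s$ by $\hat v_s=\phi_s\hat\mu_s$. Since $\tau_s\nu_s^2\ge1$, the second bound in Eq. 4.1 gives
$$\sum_k(1+|k|)^r|\hat v_s(k)|\le C_r\,\nu_s^r/w_s=O(b^{rs}\kappa^{-\gamma s}).$$
In particular, $\sum_sv_s$ converges uniformly, and its sum is $f$.

In case (B), the grids are fixed and $\mathcal R$ is linear with norm at most $1/2$. Thus $h=(I+\mathcal R)^{-1}(\hat f/\phi)$ is linear in $f$. ∎

Together with Proposition 3.3, this determines the optimal order.

**Corollary 4.3.** *Let $f\ne0$ be a real trigonometric polynomial on the circle, and let*
$$r(f,\kappa)\triangleq\liminf_{S\to\infty}\frac1S\log_b\frac1{E_S(f,\kappa)}.$$
*Then*
$$\lim_{\kappa\to\infty}\frac{r(f,\kappa)}{\log_b\kappa}=4\,\frac{b+1}{b-1}.$$

**Remark 4.4.**

1. The expansion in Proposition 4.1 converges in $H^r$ for every $r<\gamma\log_b\kappa$. Hence the smoothness threshold in Corollary 3.4 is also sharp on the circle, to leading order in $\log\kappa$.

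2. The logarithmic dependence on $\kappa$ is correct on every torus $\mathbb T^d$. To see this, use the product grid with $q\nu_s$ equispaced points per axis, and take $J_s=\{\|k\|_\infty<q\nu_s/2\}$ and $n_s=(q/2-1)\nu_s$. Let $\hat\mu_h$ be the periodic extension of $h$. For large $q$ and $\lambda$, Eqs. 4.1, 4.4 and 4.5 hold. The eigenvalues of the Gram matrix are proportional to the sums of $e^{-2\tau_s|k|^2}$ over residue classes, so the condition number is at most $Ce^{d\lambda q^2/4}$. Steps 2 and 3 then apply with $w_s\asymp\exp\big(s(1-b^{-2})(q/2-1)^2\lambda\big)$. This gives $E_S(f,\kappa)=O(\kappa^{-\gamma S})$ for smooth $f$, any $\gamma<(1-b^{-2})/d$ and large $\kappa$.

## Conclusions

If every scale of a multiscale Gaussian sum has condition number at most $\kappa$, then nonzero band-limited functions can be approximated only to an order of at most $4\frac{b+1}{b-1}\log_b(3\kappa)$. This holds however the grids and coefficients are chosen, so neither joint fitting nor $L_1$ minimization removes the restriction. On the circle, the leading constant is exact.

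These results are asymptotic. At $b=\sqrt2$, the bound leaves room for very fast convergence. The construction is an existence proof, and we have not estimated its constants.

Three questions remain open:

1. What is the best constant for $d\ge2$? On the torus, it lies between $(1-b^{-2})/d$ and $\Gamma$.
2. What is the best constant on the circle when the grids may not depend on $f$? It lies between $\Gamma/4$ and $\Gamma$.
3. Does the local bound in Proposition 3.5 hold for every nonzero polynomial?
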